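\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{pattern}{Algorithmic Pattern}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\minimise}{minimise}
\newcommand{\R}{\mathbb{R}}

\title{The cost of feasibility for metrically regular\\ nonsmooth DC equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of solving $m$ nonsmooth DC (Difference of Convex functions) equations $F(x)=0$ in $d$ unknowns.
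The convex components are $L$-Lipschitz and are given by a first-order oracle. The system is metrically regular with
constant $\kappa$ on the ball of radius $3|F(x_0)|/\kappa$ around the starting point $x_0$, and both constants are known.
Put $K=\max\{100,d,\lceil 2mL/\kappa\rceil\}$. We present a randomised method, built from the convex feasibility
subproblem of the steering exact penalty DCA, that needs on average $K^{O(1+d-m+\log d)}$ oracle calls for each halving
of the residual. In particular, square systems of this class are solvable in time quasi-polynomial in $d$ and
$L/\kappa$, without smoothness, monotonicity or nonsingularity of generalised Jacobians. The exponential dependence on
$d-m$ is unavoidable: for $L\ge16\kappa$, every randomised method with a local oracle needs at least
$(L/(16\kappa))^{(d-m)/2}-1$ calls to more than halve the residual with probability $1/2$. For globally regular
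constraints and a Lipschitz objective bounded below on the feasible set, we obtain an exact penalty DCA with a penalty
parameter fixed in advance, all of whose limit points are feasible and critical.
\end{abstract}

\section{Introduction}

The DCA minimises a difference of convex functions by solving a sequence of convex problems, and exact penalty
functions are a standard way of extending it to nonconvex constraints \cite{LeThi,Pang}. Methods of this type for
nonsmooth DC \emph{equality} constraints were proposed by Strekalovsky \cite{Strekalovsky} and Dolgopolik
\cite{Steering,Control}. Following the steering rules of Byrd, Nocedal and Waltz \cite{Byrd}, they solve a convex
feasibility subproblem to learn how far the constraint violation can be reduced, and adjust the penalty parameter
accordingly.

These methods need not find a feasible point. It is proved in \cite{Steering} that the limit of a convergent run is
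either feasible or critical for the penalty term. The sufficient conditions given there for feasibility and for
boundedness of the penalty parameter exclude equality constraints. The natural regularity assumption for equations is
metric regularity \cite{Ioffe,MetricReg}. For a smooth system it says that the Jacobian is surjective, and so it rules
out infeasible critical points. For a nonsmooth system it does not (Example~\ref{ex:stall}). This raises a basic
question: how much work is needed to solve a metrically regular system of nonsmooth DC equations?

When the Jacobian is Lipschitz continuous, global complexity bounds are known both for regular equations
\cite{Nesterov} and for exact penalty methods \cite{Cartis}. They depend on the Lipschitz constant of the Jacobian.
The classical results on nonsmooth Newton methods \cite{QiSun,Ralph} give local rates and global convergence under
invertibility assumptions, but do not bound the work from a distant starting point. Approximate Goldstein stationary
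points can be computed efficiently \cite{Zhang,KongLewis}, but such a point of the penalty term can be far from
feasible even for a regular system. Without regularity, Lipschitz equations can require exponentially many
evaluations \cite{HPV}. With regularity, grid search halves the residual at a cost exponential in the number of
unknowns. We know of no earlier subexponential bound for regular DC systems, even when the system is a bi-Lipschitz
homeomorphism.

The goal of this paper is to answer the question up to a quasi-polynomial factor and a constant in the exponent. For
$m$ equations in $d$ unknowns with Lipschitz continuous convex components, we prove the upper bound
\[
  K^{O(1+d-m+\log d)}\,\lceil\log_2(1/\varepsilon)\rceil
\]
on the expected cost of reducing the residual by a factor $\varepsilon$ (Theorem~\ref{th:main}). Here $K$ is polynomial
in the dimension and the condition number. We also prove a lower bound that is exponential in $d-m$
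(Theorem~\ref{th:lower}). Thus the exponential cost is governed by the number of \emph{surplus} unknowns, and regular
square systems are solvable in quasi-polynomial time. The constants in our exponents are large, so this is a result on
complexity, and we make no claim of practical efficiency. We do not know whether the term $\log d$ can be removed.

Several ingredients of the proofs have precursors. Following a random path in order to avoid singularities is the idea
of probability-one homotopies \cite{Chow}. The size of the singular sets of a convex function was studied in
\cite{AAC}, and stratifying approximate singularities scale by scale is the idea of \cite{CheegerNaber}. The fact that
a convex function is nearly affine around a random point, with polynomial dependence on the dimension, is used in
\cite{LSV}. Random perturbations of the DCA are studied in \cite{FengYuan}. Our lower bound adapts the hidden cone
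construction of Kornowski and Shamir \cite{KS}. The main new ingredients are a Sard-type estimate whose constant is
exponential only in $d-m$ and in the number of nonlinear directions (Lemma~\ref{lem:image}), and a recursion that
halves the number of these directions at polynomial cost.

In Section~\ref{sec:prelim} we describe the class of systems and the feasibility subproblem. Section~\ref{sec:method}
contains the method and its analysis. The lower bound is proved in Section~\ref{sec:lower}, and the exact penalty DCA
is treated in Section~\ref{sec:dca}.

\section{Regular DC systems and the feasibility subproblem}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\vol$ for
the Lebesgue measure of the space in question. Cubes have edges parallel to fixed orthonormal axes. Consider the system
\[
  F(x)=0,\qquad F=(f_1,\dots,f_m)\colon\R^d\to\R^m,\qquad f_i=g_i-h_i,
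\]
where $1\le m\le d$, and put $p=d-m$. The $2m$ functions $g_i,h_i$ are called the \emph{components} of the system.

\begin{assumption}\label{as:lip}
All components are convex and $L$-Lipschitz on $\R^d$.
\end{assumption}

An \emph{oracle call} at $x$ returns the value and one subgradient of every component at $x$. The subgradients may be
selected by any measurable rule.

\begin{definition}
Let $\kappa>0$ and $r_0\in(0,+\infty]$. The map $F$ is \emph{$\kappa$-regular on a set $U$ with radius $r_0$} if
\[
  \dist\big(x,F^{-1}(y)\big)\le\frac1\kappa|F(x)-y|\qquad\text{whenever } x\in U,\ |F(x)-y|\le r_0.
\]
It is \emph{globally $\kappa$-regular} if this holds with $U=\R^d$ and $r_0=+\infty$.
\end{definition}

For instance, a bijection with a $(1/\kappa)$-Lipschitz inverse is globally $\kappa$-regular. Injectivity is not
required, however, even when $m=d$.

Fix $z\in\R^d$, $y\in\R^m$, and subgradients $v_i\in\partial h_i(z)$, $w_i\in\partial g_i(z)$. The infeasibility measure
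of \cite{Steering} for the system $F(x)=y$, linearised at $z$, is
\begin{multline*}
  \Gamma(x,z,y)=\sum_{i=1}^m\max\big\{g_i(x)-h_i(z)-\langle v_i,x-z\rangle-y_i,\\
  h_i(x)-g_i(z)-\langle w_i,x-z\rangle+y_i\big\}.
\end{multline*}
It is convex and $2mL$-Lipschitz in $x$. For a component $\psi$ with selected subgradient $q\in\partial\psi(z)$, let
$e_\psi(x,z)=\psi(x)-\psi(z)-\langle q,x-z\rangle\ge0$. Then
\begin{equation}\label{eq:gamma}
  \Gamma(x,z,y)=\sum_{i=1}^m\max\big\{f_i(x)-y_i+e_{h_i}(x,z),\ y_i-f_i(x)+e_{g_i}(x,z)\big\}\ge|F(x)-y|.
\end{equation}
The feasibility subproblem consists in minimising $\Gamma(\cdot,z,y)$. A point $z$ is \emph{critical for the penalty
term} $\varphi=\sum_i|f_i|$ if it minimises $\Gamma(\cdot,z,0)$ for some choice of subgradients.

\begin{example}\label{ex:stall}
The map $F(x)=(x_2-|x_1|,\,(x_1-1)/2)$ is a bi-Lipschitz homeomorphism of $\R^2$. Take $g_1=x_2$, $h_1=|x_1|$,
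$g_2=(x_1-1)/2$, $h_2=0$, $z=0$ and $v_1=0$. Then
\[
  \Gamma(x,0,0)=\max\{x_2,|x_1|-x_2\}+\tfrac12|x_1-1|\ge\tfrac12|x_1|+\tfrac12|x_1-1|\ge\tfrac12=\Gamma(0,0,0).
\]
Hence the origin is an infeasible critical point of the penalty term.
\end{example}

\section{Randomised feasibility restoration}\label{sec:method}

Put $K=\max\{100,d,\lceil2mL/\kappa\rceil\}$. Dividing all components by $\kappa$ does not change $K$. We therefore
assume that $\kappa=1$ in the description of the method and in all proofs of this section. Then $2mL\le K$. In
particular, $F$, $\Gamma(\cdot,z,y)$ and the sum of all components are $K$-Lipschitz.

\subsection{A description of the algorithm}

Define
\[
  \theta=4/K,\qquad N=K^{240},\qquad k_t=2^t(2p+2)\quad(t=0,1,\dots),
\]
and let $n\ge0$ be the least integer with $k_n\ge d$. Note that $n\le\log_2d$. The method is based on procedures
$\mathcal R_t$, $0\le t\le n$, each of which tries to reduce a residual bound $r$ to $\theta r$. Every random draw
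uses fresh randomness.

\begin{pattern}[Procedure $\mathcal R_t(x,y,r)$]\label{alg}
The input satisfies $r>0$ and $|F(x)-y|\le r$.

\medskip\noindent\textbf{Case $t=0$.} Make at most $K^{3k_0+2}$ trials of the following form.

\smallskip\noindent\textbf{Step 1.} Draw $z$ uniformly from $B(x,Kr)$ and call the oracle at $z$.

\smallskip\noindent\textbf{Step 2.} Find $u\in\overline B(x,r)$ that minimises $\Gamma(\cdot,z,y)$ on this ball to
within $r/K$ in value. If $|F(u)-y|\le\theta r$, \textbf{return} $u$.

\medskip\noindent\textbf{Case $t\ge1$.} Put $\tau=r/N$ and $r'=\tau/(1-\theta)$. Make at most $K^2$ trials of the
following form.

\smallskip\noindent\textbf{Step 1.} Draw $z$ uniformly from the cube in $\R^d$ with centre $x$ and side $K^{-3}r$. Then
draw $b$ uniformly from the cube in $\R^m$ with centre $F(z)$ and side $K^{-21}r$.

\smallskip\noindent\textbf{Step 2.} Divide the segment $[F(z),b]$ into $\lceil|b-F(z)|/\tau\rceil$ equal parts, and the
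segment $[b,\,b+y-F(x)]$ into $N$ equal parts. Let $y^0=F(z),y^1,\dots,y^l$ be the consecutive nodes of the resulting
path.

\smallskip\noindent\textbf{Step 3.} Put $u_0=z$ and compute $u_{i+1}=\mathcal R_{t-1}(u_i,y^{i+1},r')$ for
$i=0,\dots,l-1$. Abandon the trial as soon as one of these calls fails. If none fails, \textbf{return} $u_l$.

\medskip\noindent In both cases, report \textbf{failure} if no trial returns a point.
\end{pattern}

The \emph{restoration method} starts from $x_0$ with $r_0=|F(x_0)|$. For $\nu=0,1,\dots$ it runs
$\mathcal R_n(x_\nu,0,\theta^\nu r_0)$ repeatedly until a point is returned, and calls this point $x_{\nu+1}$. It stops
at the first $\nu$ with $\theta^\nu\le\varepsilon$ and outputs $x_\nu$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:lip} hold, let $F(x_0)\ne0$, and let $F$ be $\kappa$-regular on $B(x_0,3|F(x_0)|/\kappa)$ with
radius $|F(x_0)|$. Then for every $\varepsilon\in(0,1)$ the restoration method almost surely terminates at a point $x$
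such that
\[
  |F(x)|\le\varepsilon|F(x_0)|,\qquad|x-x_0|\le3|F(x_0)|/\kappa.
\]
The expected number of oracle calls is at most
\[
  K^{6(d-m)+243\log_2d+13}\,\lceil\log_2(1/\varepsilon)\rceil.
\]
In the real number model with uniform sampling, the total work exceeds this bound by at most a factor polynomial
in~$d$.
\end{theorem}

\subsection{A discussion of the method}

Suppose that on some ball the components are nearly affine in all directions orthogonal to a subspace $V$ of
dimension $k$. Then a linearisation at $z$ is accurate at a solution $x_*$ as soon as $z$ and $x_*$ have close
projections onto $V$. A random $z$ has this property with probability $K^{-O(k+1)}$, and the convex subproblem takes
care of the other $d-k$ coordinates. This explains $\mathcal R_0$.

If $k$ is large, we follow a random path in the space of right-hand sides in short steps. The points near which more
than $k/2$ directions remain nonlinear on the scale of one step form a set that behaves like a set of codimension
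$k/2$. Its image loses $p$ of these codimensions, and $F$ can increase its relative volume by a further factor
$K^{O(k+p)}$. When $k$ is sufficiently large compared with $p$, a polynomial reduction of the scale outweighs this
factor, and the path misses the image. Thus one problem with $k$ nonlinear directions is replaced by polynomially many
problems with $k/2$ such directions. The method never has to compute $V$ or $k$.

\subsection{Correctness of the method}

Put $\gamma_t=(1+7/K)^t$. Since $n\le\log_2K$ and $K\ge100$, we have $1\le\gamma_t\le2$ for all $t\le n$.

\begin{lemma}\label{lem:correct}
Let $t\le n$ and $|F(x)-y|\le r$. Then the following statements hold for $\mathcal R_t(x,y,r)$:
\begin{enumerate}
\item if $t\ge1$, every call made on Step~3 satisfies $|F(u_i)-y^i|\le\theta r'$, $|F(u_i)-y^{i+1}|\le r'$ and
$\overline B(u_i,\gamma_{t-1}r')\subset\overline B(x,\gamma_tr)$;
\item a returned point $u$ satisfies $|F(u)-y|\le\theta r$ and $|u-x|\le\gamma_tr$;
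\item the procedure can be executed with at most $2K^{6p+12+243t}$ oracle calls.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$ the second statement holds by construction. After $T$ steps from the centre of a ball of radius $r$, the
projected subgradient method minimises a $K$-Lipschitz convex function on this ball to within $Kr/\sqrt T$. Taking
$T=K^4$, we see that a trial costs at most $2K^4$ calls. There are at most $K^{6p+8}$ trials.

Let $t\ge1$ and assume the lemma for $t-1$. Step~1 gives
\begin{equation}\label{eq:start}
  |z-x|\le K^{-2}r,\qquad|F(z)-F(x)|\le r/K,\qquad|b-F(z)|\le K^{-20}r/20.
\end{equation}
In particular, $l\le(1+1/K)N$. Consecutive nodes are at most $\tau$ apart, $F(u_0)=y^0$, and $\theta r'+\tau=r'$. The
two inequalities of the first statement follow by induction on $i$. Each call moves the point by at most
$\gamma_{t-1}r'$, and
\[
  |z-x|+l\gamma_{t-1}r'\le\Big(\frac1K+\frac{1+1/K}{1-4/K}\Big)\gamma_{t-1}r\le\gamma_tr.
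\]
This proves the inclusion of balls and the bound on $|u-x|$. By \eqref{eq:start},
\[
  |F(u_l)-y|\le\theta r'+|b-F(x)|\le\theta r.
\]
Finally, there are at most $K^2$ trials, each making at most $2N$ recursive calls and two further oracle calls. Hence
the cost grows by a factor of at most $K^{243}$ from one level to the next.
\end{proof}

\subsection{Singular sets and their images}

Put $\delta=K^{-3}$. The next definition counts the nonlinear directions.

\begin{definition}
For a nonempty set $E\subset\R^d$, let $D(E)$ consist of all vectors $q-q'$, where $q\in\partial\psi(x)$ and
$q'\in\partial\psi(x')$ for some $x,x'\in E$ and the same component $\psi$. The \emph{rank} of $E$ is the least
dimension of a linear subspace $V$ such that $\dist(v,V)\le\delta$ for all $v\in D(E)$. For $j\ge1$ and $\rho>0$ put
\[
  S_j(\rho)=\big\{x\in\R^d\bigm|\rank B(x,\rho)\ge j\big\}.
\]
\end{definition}

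The rank is monotone under inclusion and never exceeds $d$. The sets $S_j(\rho)$ are open. Indeed, the set of
$(j-1)$-dimensional subspaces is compact, so the inequality $\rank B(x,\rho)\ge j$ is witnessed by subgradients at
finitely many points of the open ball.

We use two classical facts on convex bodies (see, e.g., \cite{Schneider}). A compact convex set $M=-M$ in $\R^d$
contains a possibly degenerate ellipsoid $\mathcal E$ centred at zero such that $M\subset\sqrt d\,\mathcal E$ (John's
theorem). If $P\subset\R^j$ is a convex body with centroid $c$, then $c-P\subset j(P-c)$, and so
$P-P\subset(j+1)(P-c)$.

It is essential that the following estimate contains no factor exponential in $d$.

\begin{lemma}\label{lem:strata}
For every cube $Q\subset\R^d$ with side $s$, every $j\ge1$ and every $\rho>0$,
\[
  \vol\big(S_j(\rho)\cap Q\big)\le\big(K^{16}\rho/s\big)^j\vol Q.
\]
\end{lemma}

\begin{proof}
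We may assume that $j\le d$. Let $G$ be the sum of all components, and put $\sigma=K\rho$ and $\beta=\delta/(4d^3)$.
The approximate subdifferential
\[
  \partial_\sigma G(x)=\big\{q\bigm|G(u)\ge G(x)+\langle q,u-x\rangle-\sigma\ \ \forall u\in\R^d\big\}
\]
is a compact convex subset of $\overline B(0,K)$ and has a closed graph.

\textbf{Part 1. A large projection of $\partial_\sigma G(x)$.} Fix $x\in S_j(\rho)$. A subgradient of a component at a
point of $B(x,\rho)$ is a $2L\rho$-subgradient of this component at $x$, and $2L\rho\le\sigma$. Adding fixed
subgradients of the other components at $x$, we obtain an element of $\partial_\sigma G(x)$. Therefore
\[
  D(B(x,\rho))\subset M:=\partial_\sigma G(x)-\partial_\sigma G(x).
\]
The John ellipsoid of $M$ has at least $j$ semi-axes longer than $\delta/\sqrt d$. Otherwise $M$ would lie within
distance $\delta$ of a subspace of dimension less than $j$. Hence $M$ contains the ball of radius $\delta/\sqrt d$
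centred at zero in some $j$-dimensional subspace.

Let the columns of a $d\times j$ matrix $H$ be a basis of this subspace. Choose a set $I$ of $j$ rows that maximises
$|\det H_I|$, and let $\pi_I$ be the corresponding coordinate projection. By Cramer's rule, all entries of $HH_I^{-1}$
have modulus at most one. So for $u\in[-\delta/d^2,\delta/d^2]^j$ the vector $HH_I^{-1}u$ has norm at most
$\delta/\sqrt d$, and its projection is $u$. Thus $\pi_IM\supset[-\delta/d^2,\delta/d^2]^j$.

The set $P=\pi_I\partial_\sigma G(x)$ satisfies $P-P=\pi_IM$. Since $j+1\le2d$, it contains a translate of
$[-2\beta,2\beta]^j$. Consequently, $x$ belongs to one of the closed sets
\[
  A(I,a)=\big\{u\in\R^d\bigm|\pi_I\partial_\sigma G(u)\supset a+[-\beta,\beta]^j\big\},\qquad
  a\in\beta\mathbb Z^j\cap[-K,K]^j.
\]
There are at most $d^j(3K/\beta)^j$ pairs $(I,a)$.

\textbf{Part 2. Each set $A(I,a)$ is thin.} Let $u,u'\in A(I,a)$ differ only in coordinates from $I$, and let $\zeta$ be
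the vector of signs of $\pi_I(u-u')$. Choose $q\in\partial_\sigma G(u)$ and $q'\in\partial_\sigma G(u')$ with
$\pi_Iq=a-\beta\zeta$ and $\pi_Iq'=a+\beta\zeta$. Adding the two defining inequalities gives
\[
  -2\sigma\le\langle q-q',u-u'\rangle=-2\beta\|u-u'\|_1.
\]
Hence every section of $A(I,a)$ parallel to the coordinate plane $I$ lies in a $j$-dimensional cube with side
$\sigma/\beta$. By Fubini's theorem, $A(I,a)$ occupies at most a fraction $(\sigma/(\beta s))^j$ of $Q$. It remains to
sum over $(I,a)$ and note that $3dK\sigma/\beta^2=48d^7K^8\rho\le K^{16}\rho$.
\end{proof}

The next lemma is the key step. It controls all preimages of a random right-hand side at once, so it does not matter
which solution the method follows.

\begin{lemma}\label{lem:image}
Let $\rank B(x,4r)\le k$, and let $F$ be $1$-regular on $B(x,r)$ with some positive radius. Let $Q\subset\R^m$ be any
cube with side $K^{-21}r$. Then for all $j\ge1$ and $0<\rho\le r$ the set
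$Y=Q\cap F\big(S_j(\rho)\cap B(x,3r)\big)$ satisfies
\[
  \vol Y\le K^{1+3p+27k+41j}\,(\rho/r)^{j-p}\,\vol Q.
\]
\end{lemma}

\begin{proof}
The set $Y$ is $\sigma$-compact, and hence measurable. We divide the proof into four parts.

\textbf{Part 1. Directions in which $F$ is nearly affine.} Let $V$ be a subspace of dimension at most $k$ from the
definition of $\rank B(x,4r)$. Choose $z_0\in B(x,r)$ at which all components are differentiable, and put $J=F'(z_0)$.
For a unit vector $e\in\R^m$ and small $\lambda>0$, regularity gives a solution of $F(z)=F(z_0)+\lambda e$ within
distance $\lambda$ of $z_0$. Letting $\lambda\to0$, we see that the image of the closed unit ball under $J$ contains the
unit ball. Equivalently, $J$ is surjective and $|Jw|\ge|w|$ on $(\ker J)^\perp$.

Now replace every component $\psi$ by
\[
  u\mapsto\sup\big\{\psi(z)+\langle q,u-z\rangle\bigm|z\in B(x,4r),\ q\in\partial\psi(z)\big\}.
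\]
This function is convex and $L$-Lipschitz, and it equals $\psi$ on $B(x,4r)$. All its subgradients lie in the closed
convex hull of $\partial\psi(B(x,4r))$. The set $Y$ is unchanged, since $\rho\le r$. Lemma~\ref{lem:strata}, which does
not use regularity, applies to the new system. From now on $F$ and $S_j$ refer to this system.

The difference of any two subgradients of a component now lies within $\delta$ of $V$. By the mean value theorem for
convex functions,
\begin{equation}\label{eq:affine}
  |F(u+w)-F(u)-Jw|\le\eta|w|\qquad\forall u\in\R^d,\ w\in V^\perp,
\end{equation}
where $\eta=2\sqrt m\,\delta$. Note that $m\eta\le2K^{-3/2}$.

\textbf{Part 2. A change of variables with nearly constant Jacobian determinant.} Put
\[
  W=V^\perp\cap(\ker J)^\perp,\qquad X=W^\perp\subset\R^d,\qquad Z=(JW)^\perp\subset\R^m.
\]
Then $\dim W=m-k'$ for some $0\le k'\le\min\{k,m\}$, and so $\dim X=p+k'$ and $\dim Z=k'$. Define
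\[
  \Psi\colon\R^d\times Z\to X\times\R^m,\qquad
  \Psi(\xi+w,v)=\big(\xi,\,F(\xi+w)+v\big)\quad(\xi\in X,\ w\in W,\ v\in Z).
\]
The linear isomorphism $T(w,v)=Jw+v$ from $W\times Z$ onto $\R^m$ has an inverse of norm at most one. For fixed $\xi$,
the map $(w,v)\mapsto F(\xi+w)+v$ differs from $T$ by an $\eta$-Lipschitz map, by \eqref{eq:affine}. The contraction
principle shows that it is a bijection with a $2$-Lipschitz inverse.

Hence $\Psi$ is a bijection, and it is $(K+2)$-Lipschitz. Its derivative is block triangular, so almost everywhere
\[
  (1-\eta)^m|\det T|\le|\det\Psi'|\le(1+\eta)^m|\det T|.
\]
These two bounds differ by a factor less than two. By the area formula, for every cube $C\subset\R^d\times Z$ and every
measurable set $E$,
\begin{equation}\label{eq:density}
  \frac{\vol\Psi(E\cap C)}{\vol\Psi(C)}\le2\,\frac{\vol(E\cap C)}{\vol C}.
\end{equation}

\textbf{Part 3. An upper bound on a volume.} Let $Q_X$ be the cube in $X$ with side $8r$ centred at the projection of
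$x$. Put
\[
  \Omega=Q_X\times Q,\qquad E=S_j(2\rho)\times\{v\in Z\mid|v|\le\rho/2\}.
\]
Tile $\R^d\times Z$ by half-open cubes with side $s=K^{-24}r$. By Lemma~\ref{lem:strata}, the set $E$ occupies at most a
fraction
\[
  \alpha=(2K^{16}\rho/s)^j(\rho/s)^{k'}
\]
of each tile. The images of the tiles partition $X\times\R^m$ and have diameters at most $(K+2)\sqrt{2d}\,s$. Every
side of $\Omega$ has length at least $K^3s$. So the images that meet $\Omega$ lie in the concentric box
$(1+3K^{-3/2})\Omega$. The dimension is at most $2d\le2K$, and therefore this box has volume at most
$\exp(6/\sqrt K)\vol\Omega\le2\vol\Omega$. Summing \eqref{eq:density} over the corresponding tiles, we obtain
\begin{equation}\label{eq:upper}
  \vol\big(\Psi(E)\cap\Omega\big)\le4\alpha\,(8r)^{p+k'}\vol Q.
\end{equation}

\textbf{Part 4. A lower bound on the same volume.} Let $y\in Y$, and write $y=F(\xi+w)$ with
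$\xi+w\in S_j(\rho)\cap B(x,3r)$. Let $\xi'$ be any point of the cube in $X$ with centre $\xi$ and side $K^{-2}\rho$.
Then $\xi'\in Q_X$ and $|\xi'-\xi|\le\rho/(4K)$, so that $|F(\xi'+w)-y|\le\rho/4$. By Part~2,
\[
  (\xi',y)=\Psi(\xi'+w',v')\qquad\text{with}\qquad|(w'-w,v')|\le\rho/2.
\]
The ball $B(\xi'+w',2\rho)$ contains $B(\xi+w,\rho)$, and hence $\xi'+w'\in S_j(2\rho)$. Thus
$(\xi',y)\in\Psi(E)\cap\Omega$. By Fubini's theorem,
\[
  \vol\big(\Psi(E)\cap\Omega\big)\ge(K^{-2}\rho)^{p+k'}\vol Y.
\]
Comparison with \eqref{eq:upper} yields
\[
  \frac{\vol Y}{\vol Q}
  \le4\Big(\frac{8K^2r}{\rho}\Big)^{p+k'}\Big(\frac{2K^{40}\rho}{r}\Big)^{j}\Big(\frac{K^{24}\rho}{r}\Big)^{k'}
  \le K^{1+3p+27k+41j}\Big(\frac\rho r\Big)^{j-p}.\qedhere
\]
\end{proof}

\subsection{Complexity of the method}

We first bound the probability of failure, and then deduce the main theorem.

\begin{lemma}\label{lem:success}
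Let $F$ be $1$-regular on $U$ with radius $r_0$. Suppose that $0\le t\le n$ and
\[
  |F(x)-y|\le r\le r_0,\qquad\overline B(x,\gamma_tr)\subset U,\qquad\rank B(x,Kr)\le k_t.
\]
Then $\mathcal R_t(x,y,r)$ fails with probability at most $\exp(-K^2/4)$.
\end{lemma}

\begin{proof}
We use induction on $t$.

\textbf{Case I: $t=0$.} By regularity there is $x_*\in\overline B(x,r)$ with $F(x_*)=y$. Let $V$ be a subspace of
dimension at most $k_0$ from the definition of $\rank B(x,Kr)$, and let $\Pi$ be the orthogonal projection onto $V$. The
ball $B(x_*,(K-1)r)$ lies in $B(x,Kr)$ and occupies a fraction $(1-1/K)^d\ge1/4$ of it. Shrink this ball about $x_*$ by
the factor $K^{-3}$ along $V$. The point $z$ falls in the resulting ellipsoid with probability at least $K^{-3k_0}/4$,
and then
\[
  |\Pi(x_*-z)|\le K^{-2}r,\qquad|x_*-z|\le Kr.
\]
Consider such a $z$. Let $\psi$ be a component, let $q\in\partial\psi(z)$ be the selected subgradient, and take any
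$q_*\in\partial\psi(x_*)$. Then
\[
  e_\psi(x_*,z)\le\langle q_*-q,x_*-z\rangle\le2L|\Pi(x_*-z)|+\delta|x_*-z|\le(2L+1)K^{-2}r.
\]
By \eqref{eq:gamma}, $\Gamma(x_*,z,y)\le m(2L+1)K^{-2}r\le2r/K$. Hence the point $u$ computed on Step~2 satisfies
$|F(u)-y|\le\Gamma(u,z,y)\le3r/K$, and the trial succeeds. The probability that all $K^{3k_0+2}$ trials fail is
therefore at most $\exp(-K^2/4)$.

\textbf{Case II: $t\ge1$.} Put $a=k_{t-1}$. Then $k_t=2a$, $a\ge2$ and $p\le a/2-1$. Consider one trial, and put
$\rho_0=K^{-20}r$ and $\rho=K^2r/N$. Call the pair $(z,b)$ \emph{good} if
\begin{enumerate}
\item[(a)] $z\notin S_1(\rho_0)$;
\item[(b)] none of the points $b+(i/N)(y-F(x))$, $0\le i<N$, lies in $F\big(S_{a+1}(\rho)\cap B(x,3r)\big)$.
\end{enumerate}
By Lemma~\ref{lem:strata}, condition (a) fails with probability at most $1/K$. Given $z$, each point in (b) is uniformly
distributed in a cube with side $K^{-21}r$. Apply Lemma~\ref{lem:image} with $k=2a$ and $j=a+1$. The probability that
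(b) fails is at most
\[
  N\,K^{1+3p+54a+41(a+1)}\Big(\frac{K^2}{N}\Big)^{a+1-p}
  =K^{44+p+97a}N^{p-a}\le K^{120a}N^{-a/2-1}=\frac1N.
\]

Fix a good pair. We claim that every call made on Step~3 satisfies
\begin{equation}\label{eq:rank}
  \rank B(u_i,Kr')\le a,
\end{equation}
whatever points the previous calls have returned.

For a call on the first segment we have $i<|b-F(z)|/\tau$. By Lemma~\ref{lem:correct} and \eqref{eq:start},
\[
  |u_i-z|\le2ir'\le3|b-F(z)|\le\rho_0/2.
\]
Also $Kr'\le\rho_0/2$. Hence $B(u_i,Kr')$ lies in $B(z,\rho_0)$, which has rank zero by (a).

For a call on the second segment, $y^i$ is one of the points in (b). By Lemma~\ref{lem:correct} we have $u_i\in U$,
$|u_i-x|\le2r$ and $|F(u_i)-y^i|\le\theta r'$. Regularity gives a point $\xi$ with $F(\xi)=y^i$ and $|\xi-u_i|\le r'$.
Then $\xi\in B(x,3r)$, so $\xi\notin S_{a+1}(\rho)$ by (b). Since $(K+1)r'\le\rho$, we have
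$B(u_i,Kr')\subset B(\xi,\rho)$. This proves \eqref{eq:rank}.

By \eqref{eq:rank} and Lemma~\ref{lem:correct}, the induction hypothesis applies to each of the at most $2N$ calls,
conditionally on the past. So the trial fails with probability at most
\[
  \frac1K+\frac1N+2N\exp(-K^2/4)\le\frac12,
\]
where we have used $K\ge100$. All $K^2$ trials fail with probability at most $2^{-K^2}\le\exp(-K^2/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Recall that $\kappa=1$. Put $r_0=|F(x_0)|$ and $U=B(x_0,3r_0)$. By Lemma~\ref{lem:correct},
$|F(x_\nu)|\le\theta^\nu r_0$ and $|x_{\nu+1}-x_\nu|\le2\theta^\nu r_0$. Since $2/(1-\theta)<3$, all the balls
$\overline B(x_\nu,2\theta^\nu r_0)$ lie in $U$. The rank condition of Lemma~\ref{lem:success} holds automatically for
$t=n$, because $k_n\ge d$. Hence each stage almost surely ends, and it needs at most two runs of $\mathcal R_n$ on
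average. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ stages. The bound on oracle calls now follows from
Lemma~\ref{lem:correct} and $n\le\log_2d$. The remaining work consists of sampling, generating nodes and making
subgradient steps, and it is polynomial in $d$ per oracle call.
\end{proof}

\begin{remark}
Inequality constraints need not increase the surplus $d-m$. Add $\ell$ inequalities $f_i(x)\le0$ whose convex
components are $L$-Lipschitz. Suppose that, for every right-hand side, the distance from any point to the solution set
of the mixed system is at most the Euclidean norm of the violation. Replace each inequality by the equation
$f_i(x)+|s_i|=0$. This adds $\ell$ unknowns and $\ell$ equations. A residual of norm $r$ in the new system can be removed
by moving $x$ by at most $r$, and then moving $s$ by at most $(1+2L\sqrt\ell)r$. So the new system is globally regular
with constant $1/(2+2L\sqrt\ell)$, and Theorem~\ref{th:main} applies to it.
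\end{remark}

\section{A lower complexity bound}\label{sec:lower}

We call an oracle \emph{local} if its answer at $x$ depends only on $x$ and on the germs of the components at $x$. Such
an oracle may, for example, return the entire subdifferentials. The construction below uses two ideas from \cite{KS}:
the descent directions are hidden in a random cone, and the vertex of the cone is hidden by a function of one variable.

\begin{theorem}\label{th:lower}
Let $1\le m<d$ and $L\ge16$. For every randomised method that makes at most $T$ calls to a local oracle, there is a
globally $1$-regular system satisfying Assumption~\ref{as:lip} on which the method outputs a point $x$ with
$|F(x)|<|F(0)|/2$ with probability at most
\[
  \frac{T+1}{2}\Big(\frac{16}{L}\Big)^{(d-m)/2}.
\]
\end{theorem}

\begin{proof}
Put $a=L/4\ge4$. It suffices to prove the bound for a random system.

\textbf{Part 1. A regular function with a hidden cone.} For a unit vector $w\in\R^{p+1}$ define
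\[
  \phi_w(\xi)=1+\min\big\{|\xi|,\ (a-1)|\xi|-a\langle w,\xi\rangle\big\},\qquad
  C_w=\big\{\xi\in\R^{p+1}\bigm|a\langle w,\xi\rangle\ge(a-2)|\xi|\big\}.
\]
Outside the interior of $C_w$ we have $\phi_w(\xi)=1+|\xi|$.

At every point, $\phi_w$ has a unit direction with derivative at least $1$ and a unit direction with derivative at most
$-1$. At zero these are $-w$ and $w$. In the interior of $C_w$ the gradient $(a-1)\xi/|\xi|-aw$ has norm at least one.
At all other points we can take $\pm\xi/|\xi|$. Hence, for any $\xi$, $y$ and $\lambda\in(0,1)$, a minimiser $\xi'$ of
the coercive function $|\phi_w(\cdot)-y|+\lambda|\cdot-\xi|$ must satisfy $\phi_w(\xi')=y$. It follows that
$\lambda|\xi'-\xi|\le|\phi_w(\xi)-y|$. Letting $\lambda\to1$ shows that $\phi_w$ is globally $1$-regular.

Let $w$ be uniformly distributed on the sphere. The sine $s$ of the half-angle of $C_w$ satisfies $s^2\le4/a$. So for a
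fixed $\xi\ne0$,
\begin{equation}\label{eq:cap}
  \mathbb P(\xi\in C_w)
  =\frac{\int_0^st^{p-1}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{p-1}(1-t^2)^{-1/2}\,dt}
  \le\frac{s^p}{2}\le\frac12\Big(\frac{16}{L}\Big)^{p/2}.
\end{equation}
The first inequality follows from the substitution $t=st'$ in the numerator.

\textbf{Part 2. The system.} Let $\alpha_i,\beta_i$, $i\ge0$, be independent of each other and of $w$. Take them
uniformly distributed in disjoint intervals arranged so that
\[
  \tfrac12<\alpha_0<\alpha_1<\dots<\tfrac34<\dots<\beta_1<\beta_0<1.
\]
Let $\chi\colon\R\to\R$ be the continuous function with $\chi(1)=0$ that has slope $1$ on $(-\infty,-1]$, slope
$\beta_i$ on $[-2^{-i},-2^{-i-1}]$, slope $\alpha_i$ on $[2^{-i-1},2^{-i}]$, and slope $1/2$ on $[1,+\infty)$. It is
concave and increasing. Its inverse $\omega$ is convex and has slopes in $[1,2]$. Put
\begin{gather*}
  H(x)=(\omega(x_1),x_2,\dots,x_{p+1}),\qquad g_1(x)=1+(a-1)|H(x)|+a\omega(x_1),\\
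  h_1(x)=\max\big\{(a-2)|H(x)|,\ a\langle w,H(x)\rangle\big\}+a\omega(x_1),
\end{gather*}
and $g_i(x)=x_{p+i}$, $h_i(x)=0$ for $2\le i\le m$.

Each of $g_1,h_1$ is the composition of $H$ with a convex $2a$-Lipschitz function that is nondecreasing in its first
argument. So Assumption~\ref{as:lip} holds. Further, $f_1=\phi_w\circ H$, and $H$ is a bijection of the first $p+1$
variables with a $1$-Lipschitz inverse. Therefore $F$ is globally $1$-regular. Finally, $|H(0)|=1$ gives $|F(0)|\le2$.
Hence the inequality $|F(x)|<|F(0)|/2$ forces $H(x)\in C_w$.

\textbf{Part 3. The method misses the cone.} Run the method on the comparison system in which $h_1$ is replaced by
$(a-2)|H|+a\omega$. This run is independent of $w$. It produces at most $T+1$ points, including the output. We claim
that almost surely none of them has $x_1=\chi(0)$.

Let $\mathcal F_i$ be generated by the random seed of the method and the restriction of $\chi$ to $\{|t|\ge2^{-i}\}$.
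The increments of $\chi$ on $[-2^{-i},0]$ and $[0,2^{-i}]$ have a joint density and are independent of the outer
slopes. The $\sigma$-algebra $\mathcal F_i$ reveals only their sum. Hence the conditional law of $\chi(0)$ given
$\mathcal F_i$ almost surely has no atoms. On the event that the first $\nu-1$ points satisfy $|\omega(x_1)|>2^{-i}$,
the $\nu$th point coincides with an $\mathcal F_i$-measurable vector. So on this event its first coordinate almost
surely differs from $\chi(0)$. Considering the first point with $x_1=\chi(0)$, and taking a union over $i$ and $\nu$,
proves the claim.

Thus $H\ne0$ at all points of the comparison run. By \eqref{eq:cap}, the probability that $H$ maps one of them into
$C_w$ is at most $(T+1)(16/L)^{p/2}/2$. Otherwise, since $C_w$ is closed, the two systems have the same germs at all
these points. The two runs then coincide, and the method fails.
\end{proof}

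\begin{remark}
For $L\ge\max\{d,256\}$ and $\kappa=1$ we have $K\le L^3$ and $(L/16)^{p/2}\ge K^{p/12}$. If also $d-m\ge\log_2d$ and
$d\ge2$, then Theorems~\ref{th:main} and~\ref{th:lower} show that the randomised oracle complexity of reducing the
residual by a factor of four is $K^{\Theta(d-m)}$.
\end{remark}

\begin{remark}
For a Lipschitz objective, the error bound $\dist(x,F^{-1}(0))\le|F(x)|/\kappa$ is enough to make the penalty function
exact. It cannot replace metric regularity in Theorem~\ref{th:main}. Indeed, take the single equation constructed above
for $m=1$, and append $d-1$ equations $0=0$. The resulting square system satisfies the error bound, and the lower
bound with exponent $(d-1)/2$ still applies to it.
\end{remark}

\section{An exact penalty DCA with guaranteed feasibility}\label{sec:dca}

We return to optimisation and consider the problem
\begin{equation}\label{prob}
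  \minimise\ f_0(x,u)=g_0(x,u)-h_0(x,u)\quad\text{subject to}\quad F(x,u)=0,\quad x\in\R^d,\quad u\in A.
\end{equation}
Here $A$ is a nonempty closed convex set in a Euclidean space, and all $g_i,h_i$, $0\le i\le m$, are finite convex
functions of $\xi=(x,u)$. One may think of $x$ as a state and of $u$ as a control; the variable $u$ may be absent. Put
$\varphi=\sum_{i=1}^m|f_i|$ and $\Phi_c=f_0+c\varphi$. With $v_0\in\partial h_0(\xi')$ and with $\Gamma$ formed in all
the variables, the function
\[
  Q_c(\xi,\xi')=g_0(\xi)-h_0(\xi')-\langle v_0,\xi-\xi'\rangle+c\,\Gamma(\xi,\xi',0)
\]
is a convex majorant of $\Phi_c$ that coincides with it at $\xi'$. A feasible point $\xi_*$ is \emph{critical} for
\eqref{prob} if it minimises $Q_c(\cdot,\xi_*)$ on $\R^d\times A$ for some $c>0$ and some choice of subgradients. This
is equivalent to the multiplier rule of \cite[Sect.~2]{Steering}.

\begin{pattern}[Exact penalty DCA with restoration]\label{alg:dca}
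Choose $\xi_0\in\R^d\times A$ and $c>0$. For $\nu=0,1,\dots$ perform the following steps.

\smallskip\noindent\textbf{Step 1.} Compute a minimiser $\zeta_\nu$ of $Q_c(\cdot,\xi_\nu)$ on $\R^d\times A$, and put
$\Delta_\nu=Q_c(\xi_\nu,\xi_\nu)-Q_c(\zeta_\nu,\xi_\nu)$.

\smallskip\noindent\textbf{Step 2.} If $F(\zeta_\nu)=0$, put $\xi_{\nu+1}=\zeta_\nu$. Otherwise keep $u$ fixed, and
obtain $\xi_{\nu+1}$ from $\zeta_\nu$ by the restoration method with $\varepsilon=1/(2\sqrt m)$.
\end{pattern}

As in \cite{Steering}, we assume that the minimum on Step~1 is attained. This can always be arranged by adding the
same strongly convex quadratic function to $g_0$ and $h_0$.

\begin{theorem}\label{th:dca}
Suppose that for every $u\in A$ the map $F(\cdot,u)$ satisfies Assumption~\ref{as:lip} and is globally
$\kappa$-regular, and that $f_0(\cdot,u)$ is $L_0$-Lipschitz. Let the optimal value $f_*$ of \eqref{prob} be finite, and
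let $c\ge12L_0/\kappa$. Then Algorithmic Pattern~\ref{alg:dca} is almost surely well defined, and the following
statements hold:
\begin{enumerate}
\item for every $T\ge1$,
\[
  \min_{1\le\nu\le T}\Big(\Delta_\nu+\frac c2\varphi(\xi_\nu)\Big)\le\frac{\Phi_c(\xi_0)-f_*}{T};
\]
\item every limit point of $\{\xi_\nu\}$ is feasible and critical for \eqref{prob};
\item each execution of Step~2 uses $K^{O(1+d-m+\log d)}$ oracle calls on average, whatever the dimension of~$u$.
\end{enumerate}
\end{theorem}

\begin{proof}
The termination of Step~2 and the last statement follow from Theorem~\ref{th:main}. Since
$|F|\le\varphi\le\sqrt m\,|F|$, the same theorem gives
\[
  \varphi(\xi_{\nu+1})\le\varphi(\zeta_\nu)/2,\qquad|\xi_{\nu+1}-\zeta_\nu|\le3\varphi(\zeta_\nu)/\kappa.
\]
Therefore
\[
  \Phi_c(\xi_{\nu+1})-\Phi_c(\zeta_\nu)\le\Big(\frac{3L_0}{\kappa}-\frac c2\Big)\varphi(\zeta_\nu)
  \le-\frac c4\varphi(\zeta_\nu)\le-\frac c2\varphi(\xi_{\nu+1}).
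\]
Moreover, $\Phi_c(\zeta_\nu)\le Q_c(\zeta_\nu,\xi_\nu)=\Phi_c(\xi_\nu)-\Delta_\nu$. Every $\xi\in\R^d\times A$ lies
within $\varphi(\xi)/\kappa$ of a feasible point with the same $u$, and so $\Phi_c(\xi)\ge f_*$. Summing over $\nu$, we
obtain
\[
  \sum_{\nu=0}^\infty\Big(\Delta_\nu+\frac c2\varphi(\xi_{\nu+1})\Big)\le\Phi_c(\xi_0)-f_*.
\]
This proves the first statement. It also shows that $\Delta_\nu\to0$ and $\varphi(\xi_\nu)\to0$.

Let a subsequence converge to $\xi_*$, which is then feasible. Subdifferentials of finite convex functions are locally
bounded and have closed graphs. So, along a further subsequence, the selected subgradients converge to subgradients at
$\xi_*$. For fixed $\xi\in\R^d\times A$, pass to the limit in the inequality
$Q_c(\xi,\xi_\nu)\ge Q_c(\xi_\nu,\xi_\nu)-\Delta_\nu$. We conclude that $\xi_*$ minimises $Q_c(\cdot,\xi_*)$ on
$\R^d\times A$, that is, $\xi_*$ is critical.
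\end{proof}

\end{document}
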